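# A short proof of the clique-circulant description of the rank facets for fuzzy circular interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Oriolo and Stauffer (Math. Program. 115:291–317, 2008) proved that the rank facets of the stable set polytope of a fuzzy circular interval graph are given by its maximal cliques and by its α-maximal $(n,p)$-clique-circulants with $n \bmod p\neq 0$. We give a short, self-contained proof of this theorem. It rests on a dichotomy: a fuzzy circular interval graph $G$ is either covered by $\alpha(G)$ cliques, or is itself an $(n,p)$-clique-circulant with $n$ and $p$ coprime. Both outcomes are read off one cycle of a greedy map on the circle. The proof uses neither the Galluccio–Sassano theorem nor a linear description of the polytope.

**Keywords** Stable set polytope · Rank facets · Fuzzy circular interval graphs · Circulant graphs

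**Mathematics Subject Classification** 90C57 · 05C69

## Preliminary

Graphs are finite, simple and non-empty. Let $G=(V,E)$ be a graph and $Q\subseteq V$. We write $G[Q]$ for the subgraph induced by $Q$, $\alpha(Q)$ for its stability number, and $\chi^Q$ for the characteristic vector of $Q$. For $x\in\mathbb R^V$, we put $x(Q)=\sum_{v\in Q}x_v$. The set $Q$, or the graph $G[Q]$, is *α-maximal* if $\alpha(Q\cup\{u\})>\alpha(Q)$ for all $u\in V\setminus Q$. A non-empty clique is α-maximal exactly when it is a maximal clique.

A graph is *quasi-line* if each neighborhood $N(u)$ is a union of two cliques, possibly empty. Indices in a cyclic list of $n$ objects are read modulo $n$. For $n\ge 2p$, the *$(n,p)$-circulant* has vertices $v_1,\dots,v_n$, where $v_i$ and $v_{i+j}$, with $0<j<n$, are adjacent if and only if $j<p$ or $n-j<p$.

## 1 Introduction

Edmonds' theorem on the matching polytope [6] describes $STAB(G)$, the convex hull of the characteristic vectors of stable sets, when $G$ is a line graph. Its extension to quasi-line graphs was conjectured by Oriolo [11]. Chudnovsky and Seymour [4] reduced the conjecture to *fuzzy circular interval graphs*, and Eisenbrand, Oriolo, Stauffer and Ventura [7] settled that case.

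A more combinatorial question is which sets $Q$ give a *rank facet*, that is, a facet of the form $x(Q)\le\alpha(Q)$. Oriolo and Stauffer [12] answered it for fuzzy circular interval graphs by means of the following notion.

**Definition 1** [12] Let $n\ge 2p\ge 4$. A quasi-line graph is an *$(n,p)$-clique-circulant* if its vertex set has a partition into non-empty sets $Q_1,\dots,Q_n$ such that:

- (i) $K_i=Q_i\cup\dots\cup Q_{i+p-1}$ is a clique for every $i$;
- (ii) some vertices $v_1\in Q_1,\dots,v_n\in Q_n$ induce the $(n,p)$-circulant.

Their theorem (Theorem 2 below) says that, in such a graph, the rank facets come exactly from maximal cliques and from α-maximal $(n,p)$-clique-circulants with $n\bmod p\ne0$.

The proof in [12] first obtains a circulant inside $G[Q]$ from the classification of rank-minimal facets of claw-free graphs by Galluccio and Sassano [8]. It then adds the other vertices of $Q$ one at a time. This requires the auxiliary class of tight clique-circulants, an analysis of their neighborhoods, and an algorithm that rebuilds the circulant when a new vertex forces $n$ and $p$ to change.

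Later work [13, 14] deals with general facets. Building on the linear description in [7], Stauffer showed that the facet-defining clique family inequalities are associated with circulants. We rely here on the accounts in [2, 3], and have not consulted [13, 14] directly.

In this paper we construct the whole clique-circulant in one step. From a point of the circle, move clockwise until the vertices met stop forming a clique, and repeat from there. The walk eventually enters a cycle. The points of this cycle give the circulant, and the arcs between them give the sets $Q_i$. The only outside fact we need is the usual criterion for a face of a full-dimensional polytope to be a facet.

The ingredients have precedents. Greedy walks of this kind are a classical tool for stable sets and clique covers of circular-arc graphs, see Hsu and Tsai [10]. Golumbic and Hammer [9] give a related reduction of those graphs to a canonical form. The fact that such a map shifts each of its cycles appears in Adamaszek, Adams and Motta [1, Sect. 2.1], and circuits winding around the circle are central in [7]. Keeping one non-adjacent pair for each fuzzy interval is in the spirit of the reduction to circular interval graphs in [7]. Our contribution is the observation that these ideas together yield Definition 1 for the entire graph, so that nothing has to be lifted or extended.

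Section 2 deals with fuzzy adjacencies, and Sect. 3 with the maximum stable sets of clique-circulants. The dichotomy is proved in Sect. 4 and the main theorem in Sect. 5. Appendix A, which the main proof does not use, recovers two ingredients of [12] as corollaries. Non-rank facets are not considered.

## 2 Fuzzy circular interval graphs

For points $a,b$ of a circle, $[a,b]$ is the closed arc running clockwise from $a$ to $b$, and $[a,a]=\{a\}$. Half-open arcs are written in the usual way. An *interval* is an arc $[a,b]$ with $a\ne b$. Its *ends* are $a$ and $b$, and it *starts* at $a$.

**Definition 2** [4] A graph $G=(V,E)$ is a *fuzzy circular interval graph* if there are a map $\Phi$ from $V$ to a circle and a finite family $\mathcal I$ of intervals, no two of which are nested or share an end, such that for distinct $u,v\in V$:

- (a) if $uv\in E$, then some $I\in\mathcal I$ contains $\Phi(u)$ and $\Phi(v)$;
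- (b) if some $I\in\mathcal I$ contains $\Phi(u)$ and $\Phi(v)$, and these are not the two ends of $I$, then $uv\in E$.

The class is closed under taking induced subgraphs. We write $V[a,b]$, $V[a,b)$ and $V(a,b]$ for the sets of vertices mapped into the respective arcs. We also put $X=\Phi(V)$ and $F(a)=\Phi^{-1}(a)$.

If $a$ lies in a member of $\mathcal I$, then $F(a)$ is a clique by (b). Vertices mapped outside all members of $\mathcal I$ are isolated, and can be moved to distinct points that are still outside them. We therefore assume that *every set $F(a)$ is a clique*.

The first lemma is well known, and we prove it for completeness.

**Lemma 1** *Fuzzy circular interval graphs are quasi-line.*

*Proof* Let $u$ be a non-isolated vertex and $a=\Phi(u)$. The point $a$ is an end of at most one member of $\mathcal I$. Reversing the orientation if necessary, we may assume that no member starts at $a$. Among the members containing $a$, let $[s,t]$ extend farthest counterclockwise from $a$, and let $[s',t']$ extend farthest clockwise. By (a),
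$$N(u)\subseteq V[s,a)\cup V[a,t']\subseteq V[s,t)\cup V(s',t'].$$
The last two sets are cliques by (b). □

The next lemma is our only further use of Definition 2.

**Lemma 2** *In a fuzzy circular interval graph, one can choose a vertex $r(a)\in F(a)$ for each $a\in X$ so that, for distinct $a,b\in X$,*
$$r(a)r(b)\in E\iff V[a,b]\text{ or }V[b,a]\text{ is a clique.}$$

*Proof* For each $[a,b]\in\mathcal I$ such that $F(a)\cup F(b)$ is not a clique, choose $r(a)\in F(a)$ and $r(b)\in F(b)$ non-adjacent. These choices do not conflict, because no two members of $\mathcal I$ share an end. Make the remaining choices arbitrarily.

The implication from right to left is immediate. Conversely, let $r(a)r(b)\in E$. By (a), some $I\in\mathcal I$ contains $a$ and $b$, and hence one of the two arcs between them, say $[a,b]$. If $I\ne[a,b]$, then $[a,b]$ misses an end of $I$, so $V[a,b]$ is a clique by (b). If $I=[a,b]$, then $F(a)\cup F(b)$ is a clique by the choice of $r(a)$ and $r(b)$, and all other pairs in $V[a,b]$ are adjacent by (b). □

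## 3 The maximum stable sets of clique-circulants

Let $G=(V,E)$ be any graph and $\emptyset\ne Q\subseteq V$. A *root* of $Q$ is a stable set $S$ of $G$ with $|S\cap Q|=\alpha(Q)$. A vector $c\in\mathbb R^V$ is *$Q$-balanced* if $c(S)$ has the same value for all roots $S$. Since $STAB(G)$ is full-dimensional, the standard criterion for facets reads as follows.

**Fact 1** *The inequality $x(Q)\le\alpha(Q)$ defines a facet of $STAB(G)$ if and only if every $Q$-balanced vector is a multiple of $\chi^Q$.*

The next lemma replaces the results of Trotter [15] and Oriolo [11] quoted in [12]. The exchange of two adjacent vertices in its proof is Chvátal's critical edge argument [5].

**Lemma 3** *Let $G[Q]$ be an $(n,p)$-clique-circulant with $n\bmod p\neq0$. Then $\alpha(Q)=\lfloor n/p\rfloor$, and every $Q$-balanced vector is constant on $Q$.*

*Proof* Put $k=\lfloor n/p\rfloor$, so that $k\ge2$ and $n\ge kp+1$. Each vertex of $Q$ lies in $p$ of the $n$ cliques $K_i$, and a stable set meets each of them at most once. Hence $\alpha(Q)\le k$.

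Let $W=\{v_1,\dots,v_n\}$ be as in Definition 1, and let $\mathcal S$ be the family of stable sets of size $k$ in $W$. For each $i$, put
$$T_i=\{v_{i+1+jp}: 1\le j\le k-1\}.$$
Both $T_i\cup\{v_i\}$ and $T_i\cup\{v_{i+1}\}$ belong to $\mathcal S$, since $n\ge kp+1$ makes all gaps between cyclically consecutive indices at least $p$. Thus $\alpha(Q)=k$, and the members of $\mathcal S$ are roots. Comparing these two sets for each $i$ also shows that
$$\text{a vector with the same sum on all members of }\mathcal S\text{ is constant on }W.\tag{1}$$

Now let $c$ be $Q$-balanced. By (1), it has a constant value $\lambda$ on $W$, so $c(S)=k\lambda$ for every root $S$. Take $u\in Q\setminus W$. As $G[Q]$ is quasi-line, $N(u)\cap W$ is a union of two cliques $A$ and $B$.

Some $S\in\mathcal S$ avoids $A$. Otherwise $\chi^A$ would have sum $1$ on every member of $\mathcal S$, and (1) would give $A=W$, although $W$ is not a clique. This set $S$ meets $B$ at most once, so it contains $k-1$ non-neighbors of $u$. Together with $u$ they form a root. Therefore $c_u+(k-1)\lambda=k\lambda$, that is, $c_u=\lambda$. □

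## 4 The main step: a cycle of the greedy map

**Theorem 1** *Let $G=(V,E)$ be a fuzzy circular interval graph. Then $V$ is a union of $\alpha(G)$ cliques, or $G$ is an $(n,p)$-clique-circulant with $\gcd(n,p)=1$.*

*Proof* We may assume that $V$ is not a clique, so $|X|\ge2$. For $a\in X$, let $f(a)$ be the first point $b\in X\setminus\{a\}$, clockwise from $a$, such that $V[a,b]$ is not a clique. Such a point exists, because $V[a,b]=V$ for the last point $b$. Since $F(a)$ is a clique, the choice of $f(a)$ implies that $V[a,f(a))$ is a clique.

As $X$ is finite, the map $f:X\to X$ has a cycle. List the points of one cycle *in clockwise order* as $a_1,\dots,a_n$. Then $n\ge2$, and $f(a_i)=a_{i+p_i}$ for some $0<p_i<n$. By the definition of $f$, for $0<j<n$,
$$V[a_i,a_{i+j}]\text{ is a clique}\iff j<p_i.\tag{2}$$

**Claim 1** *The numbers $p_i$ have a common value $p$, and $\gcd(n,p)=1$.*

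If $p_{i+1}+1<p_i$, then $V[a_i,a_{i+1+p_{i+1}}]$ is a clique by (2). This is impossible, since it contains $V[a_{i+1},f(a_{i+1})]$. If $p_{i+1}+1=p_i$, then $f(a_{i+1})=f(a_i)$. This is also impossible, since $f$ permutes the points of the cycle. Hence $p_1\le p_2\le\dots\le p_n\le p_1$. The shift $i\mapsto i+p$ has a single orbit modulo $n$, so $\gcd(n,p)=1$. *(end of the claim)*

With $r$ as in Lemma 2, define
$$Q_i=V[a_i,a_{i+1}),\qquad v_i=r(a_i)\in Q_i.$$
The sets $Q_i$ partition $V$, and
$$K_i=Q_i\cup\dots\cup Q_{i+p-1}=V[a_i,f(a_i))$$
is a clique for each $i$. We have $n\ge2p$, since otherwise any two vertices would lie in a common $K_i$ and $V$ would be a clique. By Lemma 2 and (2), for $0<j<n$,
$$v_iv_{i+j}\in E\iff j<p\ \text{ or }\ n-j<p.$$
So $v_1,\dots,v_n$ induce the $(n,p)$-circulant.

If $p=1$, then $\{v_1,\dots,v_n\}$ is stable and $V$ is the union of the $n$ cliques $Q_i$, whence $n=\alpha(G)$. If $p\ge2$, then $G$, which is quasi-line by Lemma 1, satisfies Definition 1. □

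## 5 The rank facets

We can now prove the theorem of Oriolo and Stauffer [12, Theorems 8 and 9].

**Theorem 2** *Let $G=(V,E)$ be a fuzzy circular interval graph and $\emptyset\ne Q\subseteq V$. The inequality $x(Q)\le\alpha(Q)$ defines a facet of $STAB(G)$ if and only if*

- *$Q$ is a maximal clique, or*
- *$G[Q]$ is an α-maximal $(n,p)$-clique-circulant with $n\bmod p\ne0$.*

*In the second case, $n$ and $p$ can be chosen coprime.*

*Proof* *Necessity.* Let $u\notin Q$. By Fact 1, the vector $\chi^{\{u\}}$ is not $Q$-balanced, so some root contains $u$. Hence $\alpha(Q\cup\{u\})>\alpha(Q)$, and $Q$ is α-maximal.

Suppose that $Q$ is a union of $\alpha(Q)$ cliques, and let $K$ be one of them. Every root meets each of these cliques exactly once, so $\chi^K$ is non-zero and $Q$-balanced. Fact 1 gives $K=Q$. Thus $Q$ is a clique, and it is maximal because it is α-maximal.

Otherwise, Theorem 1 applied to $G[Q]$ shows that $G[Q]$ is an $(n,p)$-clique-circulant with $\gcd(n,p)=1$. Since $p\ge2$, we have $n\bmod p\ne0$.

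*Sufficiency.* Let $c$ be $Q$-balanced. In both cases $Q$ is α-maximal. So, for each $u\notin Q$, there is a root $S\subseteq Q$ such that $S\cup\{u\}$ is also a root, and this gives $c_u=0$.

Moreover, $c$ is constant on $Q$. For a clique this holds because each of its vertices forms a root, and for a clique-circulant it is Lemma 3. Hence $c$ is a multiple of $\chi^Q$, and Fact 1 applies. □

## A Two consequences

The proof in [12] starts from the existence, due to Galluccio and Sassano [8], of an $(\alpha p+1,p)$-circulant in the support of a rank facet with right-hand side $\alpha\ge 2$. For fuzzy circular interval graphs, this now follows from Theorem 1.

**Corollary 1** *Let $G=(V,E)$ be a fuzzy circular interval graph with $\alpha=\alpha(G)\ge2$. The following are equivalent:*

- *(i) $x(V)\le\alpha$ defines a facet of $STAB(G)$;*
- *(ii) $V$ is not a union of $\alpha$ cliques;*
- *(iii) $G$ is an $(n,p)$-clique-circulant for some $n,p$ with $n\bmod p\ne0$;*
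- *(iv) $G$ has an induced $(\alpha p+1,p)$-circulant for some $p\ge2$.*

*Proof* The necessity part of Theorem 2 shows that (i) implies (ii). Theorem 1 gives (ii) ⇒ (iii), and Theorem 2 gives (iii) ⇒ (i).

A circulant as in (iv) has stability number $\alpha$ and satisfies (iii), with singleton classes. It therefore satisfies (ii), and so does $G$.

Finally, assume (ii). Take a minimal $U\subseteq V$ such that $\alpha(U)=\alpha$ and $U$ is not a union of $\alpha$ cliques. By Theorem 1 and Lemma 3, $G[U]$ is an $(n,p)$-clique-circulant with $\alpha p<n<(\alpha+1)p$. Its circulant $W$ has stability number $\alpha$ and satisfies (iii), hence (ii). Thus $U=W$ by minimality.

Every clique of $W$ has at most $p$ vertices. Indeed, the neighbors of $v_i$ split into the $p-1$ non-adjacent pairs $\{v_{i+j},v_{i+j-p}\}$, $0<j<p$. If $n\ge\alpha p+2$, then deleting a vertex outside some maximum stable set of $W$ would preserve both properties of $U$, contrary to minimality. Hence $n=\alpha p+1$. □

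The invariance property, which takes up most of [12], also follows.

**Corollary 2** *Let $G$ be a fuzzy circular interval graph, and let $G[Q]$ be an $(n,p)$-clique-circulant with $n\bmod p\ne0$. If $Q\subseteq Q'\subseteq V(G)$ and $\alpha(Q')=\alpha(Q)$, then $G[Q']$ is an $(n',p')$-clique-circulant with $\lfloor n'/p'\rfloor=\lfloor n/p\rfloor$.*

*Proof* By Corollary 1, $Q$ is not a union of $\alpha(Q)$ cliques, so neither is $Q'$. Apply Theorem 1 and Lemma 3 to $G[Q']$. □

The hypothesis $n\bmod p\neq0$ is absent from the statement of [12, Theorem 5], but it cannot be dropped. Add to a 4-cycle a vertex adjacent to two consecutive vertices. The result is a fuzzy circular interval graph with stability number 2, five vertices and six edges, whereas a clique-circulant on five vertices is a 5-cycle or has at least seven edges. The hypothesis does hold where [12] applies that theorem.
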